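# Which Conditional Event Algebras Embed into the Temporal Calculus of Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyszkiewicz, Hoffmann and Ramer proved that the major conditional event algebras (*cea*'s) embed into the three-valued temporal calculus (TL|TL). We replace their list of embeddings by necessary and sufficient conditions. We consider countable cea's over a finite sample space, in which the algebra does not depend on the underlying distribution and the definedness of a probability depends only on the support.

Such a cea has a probability-preserving injection into (TL|TL) iff its probabilities are 0 or 1 at point masses and, for each support, are piecewise rational functions of spectral radii of nonnegative polynomial matrices. For finitely generated cea's we determine when the injection can also preserve the connectives, given by any three-valued truth tables that preserve "undefined". For Boolean cea's we determine when two-valued conditionals suffice. As an application, the embedding of the product space cea extends to arbitrarily nested conditionals, with Bayes' formula valid at every depth and for all distributions at once.

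## 1 Preliminaries and statement of the problem

### 1.1 The problem of embeddability

A conditional event algebra treats "$a$ given $b$" as an object $(a|b)$, which can be combined with other such objects and assigned a probability [GMN]. There are many competing constructions. The systems SAC of Schay, Adams and Calabrese and GNW of Goodman, Nguyen and Walker are three-valued. The product space cea PS [Go] is Boolean, as are the more recent algebras of [FGH] and [FGGS].

Tyszkiewicz, Ramer and Hoffmann [TRH] proposed the calculus (TL|TL), in which a conditional is a pair of past tense temporal formulas evaluated on repeated trials. The main result of [THR] is that SAC, GNW and PS embed into this calculus, with the correct probabilities for every underlying distribution. Each of these embeddings uses the particular definition of the algebra concerned.

In this paper we characterize the cea's that embed, among the countable cea's over a finite sample space described in Definition 1. The answer (Theorem 10) depends on finding all functions that can be the probability of a temporal conditional. They can be irrational and discontinuous, and they form a class closed under nonnegative differences. For finitely generated cea's and present tense connectives preserving "undefined", the theorem also characterizes the embeddings that preserve the connectives. The additional probabilistic condition is de Finetti's coherence.

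For Boolean cea's we characterize embeddability into the two-valued conditionals, where the embedding of PS in [THR] takes its values (Theorem 14). We then extend that embedding to unlimited nesting of conditionals (Theorem 15).

The closest earlier results on probability functions concern single events. Mossel and Peres [MP] showed that a finite automaton can turn a $p$-coin into an $f(p)$-coin, for $f:(0,1)\to(0,1)$, iff $f$ is rational over $\mathbb Q$. For dice, the relevant functions are quotients of polynomials with nonnegative coefficients; see [PS]. Lemma 12 below is a counter-free variant of the block simulation of [MP]. Those automata stop almost surely, whereas a temporal conditional may be defined with probability tending to 0. This is the source of the larger class in Theorem 10. Conditional limits of this kind were studied for the uniform distribution by Kozik [Koz].

Algebras satisfying Bayes' formula for all nested conditionals were constructed by van Fraassen [vF] and Dambreville [Da]; see [DM] for recent work. Markov chain models of right-nested conditionals appear in [WW]. Theorem 15 adds that all nested conditionals can be computed by finite counter-free machines which do not depend on the distribution, in agreement with PS on flat expressions.

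## 2 The tools

### 2.1 (TL|TL), Moore machines and Markov chains

Let $\Omega$ be a finite set of at least two atomic events, and let $\Sigma$ be its power set. The logic TL has the events as atomic formulas, the Boolean connectives, $\bullet$ ("previously") and $\mathsf{Since}$. The formula $\bullet\varphi$ is false at the first position of a word. The formula $\varphi\,\mathsf{Since}\,\psi$ says that $\psi$ held at some position up to the present one, and $\varphi$ at all later positions up to the present one. We use the abbreviations $\blacklozenge$ ("once") and $\blacksquare$ ("always so far").

A language $L\subseteq\Omega^+$ is *definable* if it consists of the words satisfying some formula at their last position. Finite languages are definable. So is the language $K_S$ of words whose set of letters is exactly $S$.

Let $\mathbf 3=\{0,1,\bot\}$. A *conditional* is a function $c:\Omega^+\to\mathbf 3$ with definable fibres. Equivalently, it is given by a pair $(\varphi|\psi)$ of formulas: it equals $\bot$ where $\psi$ fails, and the truth value of $\varphi$ elsewhere. The set of conditionals is denoted $\mathcal C$. We identify two-valued conditionals with definable languages.

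Let $\Delta$ be the set of distributions $p=(p_\omega)$ on $\Omega$. The *face* $\Delta_S$ consists of those with support exactly $S$, and the point masses are called *vertices*. Write $p^n$ for the product measure on $\Omega^n$, and put
$$\Pr\nolimits_p(c)=\lim_{n\to\infty}\frac{p^n(c=1)}{p^n(c\ne\bot)},$$
provided the denominators are eventually positive and the limit exists.

Besides the Perron–Frobenius theorem, we use three known results.

**(F1)** [TRH, Theorem 4 and Corollary 8] The conditionals are exactly the functions computed by counter-free Moore machines, that is, machines in which no word cyclically permutes two or more states. For a definable language $L$, the limit $\Pr_p(L)$ always exists.

**(F2)** (Markov chain tree theorem [LR].) In the graph of positive transitions of a finite Markov chain, consider the spanning forests directed towards their roots, with one root in each ergodic class and no other roots. Weight a forest by the product of its transition probabilities. The long-run average probability of state $j$, starting from $i$, is $W_{ij}/W$. Here $W$ is the total weight, and $W_{ij}$ is the weight of the forests in which the tree of $i$ has root $j$.

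**(F3)** [THR, Theorem 7] The cea PS is the finite Boolean algebra of subsets of $\Omega^\infty$ generated by the events "some letter belongs to $b$, and the first such letter belongs to $a$", with the product measure. Let $\mathrm{first}(a|b)$ be the set of finite words with this property. Sending each generator to the corresponding $\mathrm{first}(a|b)$ gives an injective Boolean homomorphism $\tau$ into the definable languages, which preserves probabilities for every $p$.

### 2.2 Conditional event algebras and their embeddings

Our proofs need only the following part of the usual axioms.

**Definition 1.** A *cea* is a countable algebra $\mathfrak A$ with finitely many operations of positive arity, such as $\land,\lor,\sim$, and with distinguished elements $(a|b)$ for $a,b\in\Sigma$. Each $x\in\mathfrak A$ has a *probability function* $P_x$, defined on a union of faces of $\Delta$, with values in $[0,1]$.

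A cea is *Boolean* if:

- $\mathfrak A$ is a Boolean algebra in the signature $\land,\lor,\sim$;
- $x\mapsto P_x(p)$ is a finitely additive probability for every $p\in\Delta$;
- $a\mapsto(a|\Omega)$ is a Boolean embedding of $\Sigma$, with $P_{(a|\Omega)}(p)=p(a)$.

An algebra whose elements are the values of conditional expressions, as in [THR], is generated by the finitely many $(a|b)$.

A *system of truth tables* is an algebra $\mathbf T$ on $\mathbf 3$, in the signature of $\mathfrak A$, whose operations send $(\bot,\dots,\bot)$ to $\bot$. It acts on $\mathcal C$ pointwise. The connectives of SAC and GNW, including their re-conditioning operators, are examples.

**Definition 2.** An *embedding* of a cea is an injection $\iota:\mathfrak A\to\mathcal C$ such that $\Pr_p(\iota x)$ exists and equals $P_x(p)$ whenever the latter is defined. It is a *$\mathbf T$-embedding* if it is a homomorphism for $\mathbf T$. An embedding of a Boolean cea is *two-valued* if it is a Boolean homomorphism into the definable languages.

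The first notion is the one in the statement of [THR, Theorem 7]. None of the three prescribes the images of the elements $(a|b)$.

### 2.3 Spectral functions

Let $\mathbb N[S]$ be the set of polynomials with nonnegative integer coefficients in the variables $p_\omega$, $\omega\in S$. A nonzero such polynomial is positive throughout $\Delta_S$. Since $\sum_{\omega\in S}p_\omega=1$ on $\Delta_S$, finitely many of them can be written there as sums of monomials of one common degree. Monomials have coefficient 1 and may be repeated.

**Definition 3.** The *spectral functions* on $\Delta_S$ form the smallest class that contains the spectral radius $p\mapsto\rho(M(p))$ of every square matrix $M$ over $\mathbb N[S]$, and is closed under addition, subtraction, multiplication, division (with $x/0=0$) and taking the sign.

A function on $\Delta$ is *subtraction-free* if it equals 0 or 1 at each vertex and, on each face $\Delta_S$, equals $G/G'$ for some $G,G'\in\mathbb N[S]$ with $G'\neq0$.

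Spectral functions are closed under definitions by finitely many cases, according to the signs of spectral functions. They include rational functions over $\mathbb Q$, their minima and maxima, and roots such as $\sqrt{p_\omega}=\rho\begin{pmatrix}0&1\\p_\omega&0\end{pmatrix}$. At rational points their values are algebraic.

Call $\rho(M)$ a *Perron function* if $M$ is irreducible and has positive diagonal. Perron functions are closed under sums and products: use $M\otimes I+I\otimes N$ and $M\otimes N$, with the tensor product of the positive eigenvectors. Their differences therefore form a ring $R$. A *cell* is a finite intersection of sets $\{g>0\}$ and $\{g\ge0\}$ with $g\in R$.

**Lemma 4.** *For every spectral $f$ there is a finite partition of $\Delta_S$ into cells, on each of which $f=g/g'$ with $g,g'\in R$ and $g'$ nowhere zero on the cell.*

*Proof.* The spectral radius of $M$ is the maximum of $\rho(B+I)-1$ over the diagonal blocks $B$ given by its strongly connected components. These components do not depend on $p\in\Delta_S$, and each $\rho(B+I)$ is a Perron function. Thus the claim holds for the generators. It is preserved by each operation: take a common refinement of the partitions, and refine further by the signs of all numerators and denominators. ∎

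Not every semialgebraic function is spectral. On a two-letter face with coordinate $t\in(0,1)$, Perron functions are analytic, being simple eigenvalues. By Lemma 4, a spectral function agrees on some interval $(\frac12,\frac12+\delta)$ with a function meromorphic at $\frac12$. This excludes $\sqrt{|2t-1|}$.

### 2.4 Codewords

A counter-free machine cannot count positions modulo a block length, but it can recognize marked blocks. We use a prefix-synchronized code in the manner of Gilbert [Gi].

**Lemma 5.** *Let $|S|\ge2$, and let $\pi_1,\dots,\pi_r\in\mathbb N[S]$ be monomials of equal degree. There are distinct words $z_1,\dots,z_r\in K_S$ of a common length $\ell$, and a monomial $\kappa$, such that $p^\ell(z_i)=\kappa\pi_i$. Moreover, distinct occurrences of these words in any word are disjoint.*

*Proof.* Fix distinct $\alpha,\beta\in S$ and a word $v\in K_S$. Choose words $v_i$ with probability $\pi_i$. The words $y_i=vv_i\alpha^i\beta\alpha^{r-i}$ are distinct and have a common length $d$. Put
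$$z_i=\alpha^{d+1}\beta y_i\beta .$$
Their probabilities are as required.

Suppose a nonempty suffix of $z_i$ is a prefix of $z_j$. It ends in $\beta$, so it begins with $\alpha^{d+1}$. This factor occurs in $z_i$ only at the beginning, so the suffix is all of $z_i$. ∎

We call the $z_i$ *codewords*, and write $\gamma_i$ for a formula saying that $z_i$ ends at the present position. By disjointness, the words whose successive codewords are $z_{i_1},\dots,z_{i_k}$ are exactly the words
$$x_0z_{i_1}x_1\cdots z_{i_k}x_k,\qquad\text{where no }x_j\text{ contains a codeword},\tag{1}$$
and this factorization is unique.

## 3 Probabilities of temporal conditionals

### 3.1 From conditionals to spectral functions

**Lemma 6.** *Let $c\in\mathcal C$.*

1. *For every $\omega\in\Omega$, the sequence $c(\omega^n)$ is eventually constant.*
2. *If $\Pr_p(c)$ exists throughout $\Delta_S$, it is spectral there.*
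3. *If $c$ is two-valued, then $p\mapsto\Pr_p(c)$ is subtraction-free.*

*Proof.* Take a counter-free machine for $c$. The states reached on the words $\omega^n$ are eventually periodic, and the period must be 1. This proves 1. Part 3 follows from 1, (F1) and (F2), since the graph of positive transitions is constant on each face.

For 2, use only letters from $S$. Keep the reachable states from which a state with output different from $\bot$ can be reached. Let $M$ be the transition matrix on these states; its entries lie in $\mathbb N[S]$. For suitable 0–1 vectors and $n\ge1$,
$$A_n:=uM^nv'=p^n(c=1),\qquad B_n:=uM^nv=p^n(c\ne\bot).$$

Fix $p\in\Delta_S$. By the choice of states, each entry of $M^n$ is at most a constant times $B_{n+d}$, for some $d$ depending only on the entry. Hence $\limsup B_n^{1/n}=\rho:=\rho(M(p))$. Also $\rho>0$, because $B_n$ is eventually positive and so $M$ is not nilpotent.

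The rational function $B(\zeta)=\sum_{n\geq0} B_n\zeta^n$ has a pole of modulus $1/\rho$. Its coefficients are nonnegative, so $B(\zeta)\to\infty$ as $\zeta\uparrow1/\rho$. Define $A(\zeta)$ likewise. Since $A_n/B_n\to\Pr_p(c)$, it follows that
$$\Pr\nolimits_p(c)=\lim_{\zeta\uparrow1/\rho}\frac{A(\zeta)}{B(\zeta)}.$$

By Cramer's rule, $A/B=F(p,\zeta)/G(p,\zeta)$ for two fixed integer polynomials, with $G(p,\cdot)\neq0$. Let $j$ be least with $\partial_\zeta^jG(p,1/\rho)\ne0$. The limit is finite, so it equals
$$\partial_\zeta^jF(p,1/\rho)\big/\partial_\zeta^jG(p,1/\rho).$$
As $j\le\deg G$, this is a definition by finitely many spectral cases. ∎

### 3.2 From spectral functions to weighted graphs

Fix $S$ with $|S|\ge2$. A *path sequence* is a sequence $a_k=uM^kv$, where $M$ is a matrix over $\mathbb N[S]$ and $u,v$ are 0–1 vectors. It is *positive* if $a_k\neq0$ for all large $k$. Direct sums and Kronecker products show that path sequences are closed under termwise addition and multiplication. The sequences $1$, $k$ and $\operatorname{tr}M^k$ are path sequences.

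A *ratio sequence* is a quotient of two positive path sequences, considered for large $k$. Ratio sequences are closed under addition, multiplication and division. The main point of the next lemma is that subtraction becomes available in the limit.

**Lemma 7.** *Let $f\ge0$ be spectral on $\Delta_S$, and let $r\ge1$ be an integer. There is a ratio sequence $q_k$ converging pointwise to $f$, such that $q_k(p)=O(k^{-r})$ at every zero $p$ of $f$.*

*Proof.* All estimates are for a fixed $p$. Let $\lambda=\rho(M)$ and $\mu=\rho(N)$ be Perron functions, and put $A_k=\operatorname{tr}M^k$ and $B_k=\operatorname{tr}N^k$. The matrices are primitive, so $A_k/\lambda^k\to1$ and $B_k/\mu^k\to1$.

*Comparison.* We have
$$\frac{kA_k}{kA_k+B_k}=1_{\{\lambda\ge\mu\}}+O(1/k),\qquad 
\frac{B_k}{kA_k+B_k}=1_{\{\mu>\lambda\}}+O(1/k).$$
Taking products gives, for every cell $C$, a ratio sequence $\chi_{C,k}=1_C+O(1/k)$.

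*Subtraction.* The trace of the upper right block of
$$\begin{pmatrix}M\otimes N&I\otimes N\\0&I\otimes N^2\end{pmatrix}^{k}$$
is the positive path sequence
$$s_k=\sum_{j=0}^{k-1}A_{k-1-j}B_{k+j}.$$
After division by $(\lambda\mu)^k$, its $j$th term tends to $\lambda^{-1}(\mu/\lambda)^j$. It is also bounded by a constant multiple of this number, uniformly in $j$ and $k$.

If $\lambda>\mu$, dominated convergence gives $s_k/(\lambda\mu)^k\to1/(\lambda-\mu)$. If $\lambda\le\mu$, Fatou's lemma gives $s_k/(\lambda\mu)^k\to\infty$. In both cases
$$A_kB_k/s_k\longrightarrow\max(\lambda-\mu,0).$$
Thus $g_+=\max(g,0)$ is the limit of a ratio sequence for every $g\in R$.

*Assembly.* Refine the partition of Lemma 4 so that on each cell either $f=0$, or $f=g/g'$ with $g,g'\in R$ both positive on the cell. For a cell $C$ of the second kind, consider
$$F_C=\frac{g_+}{g'_++1_{\{g'\le0\}}}.$$
The denominator is positive on all of $\Delta_S$. So $F_C$ is everywhere the finite limit of a ratio sequence $F_{C,k}$, and it equals $f$ on $C$. Summing over the cells of the second kind, put
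$$q_k=k^{-r}+\sum_C(\chi_{C,k})^rF_{C,k}.$$
Then $q_k\to f$. A zero of $f$ lies in none of these cells, so there every summand is $O(k^{-r})$. ∎

### 3.3 From weighted graphs to conditionals

We now let the codewords occurring in a random word spell a path in a graph. A word of length $n$ gives a path of random length. The next lemma shows that this affects all paths of the same length by the same factor, and that short paths become negligible.

**Lemma 8.** *Let $|S|\ge2$, and let $a^h$, $h\in H$, be finitely many positive path sequences. There are disjoint definable languages $L_{h,S}\subseteq K_S$ and, for each $p\in\Delta_S$, numbers $t(n,k)\ge0$, zero for $k>n$, such that:*

1. $p^n(L_{h,S})=\sum_{k\ge1}t(n,k)\,a^h_k(p)$;
2. $p^n(\Omega^+\setminus K_S)\le t(n,0)$;
3. *for fixed $k$, $t(n,k)$ is eventually positive and $t(n,k)/t(n,k+1)\to0$ as $n\to\infty$.*

*Proof.* Write the entries of all the matrices as sums of monomials of one degree, and draw one edge for each monomial. This gives disjoint multigraphs $\Gamma_h$, in which $a^h_k$ is the total weight of the paths of length $k$ from initial to final vertices. Apply Lemma 5 to the weights of all the edges together, obtaining a codeword $z_e$ for each edge $e$.

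Let $L_{h,S}$ consist of the words in $K_S$ whose successive codewords spell a nonempty path from an initial to a final vertex of $\Gamma_h$. These languages are disjoint.

To define them in TL, put $\gamma=\bigvee_e\gamma_e$ and $\mathrm{last}_e=(\lnot\gamma)\,\mathsf{Since}\,\gamma_e$. Let $\mathrm{start}_e$ be $\lnot\bullet\blacklozenge\gamma$ if $e$ leaves an initial vertex, and *false* otherwise. Take the conjunction of
$$\blacksquare\bigwedge_e\Big(\gamma_e\to\mathrm{start}_e\lor\bigvee_{e'\text{ ends where }e\text{ begins}}\bullet\,\mathrm{last}_{e'}\Big),$$
the formula for $K_S$, and the disjunction of $\mathrm{last}_e$ over the edges entering final vertices of $\Gamma_h$.

Let $\nu_n$ be the probability that a word of length $n$ contains no codeword. It is positive, because a one-letter repetition contains none. Put
$$\sigma(n,k)=\sum_{n_0+\dots+n_k=n-k\ell}\nu_{n_0}\cdots\nu_{n_k},\qquad t(n,k)=\kappa^k\sigma(n,k),$$
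where the $n_j$ are nonnegative. Factorization (1) gives 1. A word over a proper subset of $S$ contains no codeword, which gives 2.

For 3, note that $\nu_{i+\ell+j}\le\nu_i\nu_j$, by independence of the first $i$ and the last $j$ letters. In each term of $\sigma(n,k+1)$, replace two adjacent factors $\nu_i\nu_j$ by $\nu_{i+\ell+j}$, in each of the $k+1$ possible places. The term of $\sigma(n,k)$ indexed by $(n_0,\dots,n_k)$ is obtained $\sum_j\max(n_j-\ell+1,0)$ times. Therefore
$$(k+1)\,\sigma(n,k+1)\ge\big(n-(2k+1)\ell\big)\,\sigma(n,k),$$
and 3 follows. ∎

We can now realize finitely many conditionals jointly. For $x:H\to\mathbf 3$, write $E_x=x^{-1}(1)$ and $D_x=x^{-1}\{0,1\}$.

**Proposition 9.** *Let $H$ be a finite set and $X$ a finite set of functions $H\to\mathbf 3$. Let each $x\in X$ have a function $P_x$ from a union of faces to $[0,1]$, and let $X_p$ be the set of those $x$ for which $P_x(p)$ is defined. Assume:*

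**(S)** *Each $P_x$ is spectral on every face of its domain.*

**(V)** *For every vertex $p$ there is $h\in H$ with $x(h)=P_x(p)$ for all $x\in X_p$.*

**(C)** *For every $p$ and every nonempty $Y\subseteq X_p$ there is a probability $m$ on $H$ with*
$$m\Big(\bigcup_{x\in Y}D_x\Big)=1,\qquad m(E_x)=P_x(p)\,m(D_x)\quad(x\in Y).$$

*Then there are disjoint nonempty definable languages $L_h$, $h\in H$, with the following property. The conditional $c_x$, equal to $x(h)$ on $L_h$ and to $\bot$ outside $\bigcup_hL_h$, satisfies $\Pr_p(c_x)=P_x(p)$ for all $p$ and all $x\in X_p$.*

Condition (C) is the standard linear form of de Finetti's coherence. The layers in the proof are the zero-layers of that theory; see [CS].

*Proof.* We construct $L_h\cap K_S$ separately for each $S$. If $S=\{\omega\}$, we put all of $\omega^+$ into the $L_h$ supplied by (V). This gives the right probabilities at the vertices.

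Let $|S|\ge2$. The set $X_p$ is the same for all $p\in\Delta_S$, and we may assume it is nonempty.

*Choosing solutions spectrally.* For fixed $Y$, the solutions of (C) form a nonempty polytope in $\mathbb R^H$, given by finitely many linear constraints with spectral coefficients. An extreme point is the unique solution of some $|H|$ of these constraints, taken as equations. List all such subsystems, and select the first whose determinant is nonzero and whose solution satisfies all the constraints. By Cramer's rule, the selected solution $m_Y(p)$ has spectral coordinates.

*Layers.* Put $r=|X|$ and $Y_0=X_p$. Define
$$m_j=m_{Y_j}(p),\qquad Y_{j+1}=\{x\in Y_j:m_j(D_x)=0\},$$
with $m_\varnothing=0$. By (C), the sets $Y_j$ decrease strictly until they are empty, so $Y_r=\varnothing$. They are determined by finitely many sign conditions. Hence each $m_j(h)$ is a nonnegative spectral function of $p$.

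Let $q^{j,h}_k$ be the sequence given by Lemma 7 for $m_j(h)$ and $r$, and put
$$w^h_k=\sum_{j=0}^{r-1}k^{-j}q^{j,h}_k.$$
Fix $p\in\Delta_S$ and $x\in X_p$, and let $j$ satisfy $x\in Y_j\setminus Y_{j+1}$. For $h\in D_x$ and $i<j$ we have $m_i(h)=0$, so $q_k^{i,h}=O(k^{-r})$. Consequently $k^jw_k^h\to m_j(h)$ for all $h\in D_x$.

Multiply the ratio sequences $w^h$ by a common denominator, obtaining positive path sequences $a^h$. Put $a_k=\sum_{h\in E_x}a_k^h(p)$ and $b_k=\sum_{h\in D_x}a_k^h(p)$. Since $m_j(D_x)>0$,
$$a_k/b_k\longrightarrow m_j(E_x)/m_j(D_x)=P_x(p).\tag{2}$$

*The languages.* Let $L_h\cap K_S$ be the language $L_{h,S}$ of Lemma 8. Given $\varepsilon>0$, use (2) to choose $k_0\ge1$ such that $b_k>0$ and $|a_k-P_x(p)b_k|\le\varepsilon b_k$ for $k\ge k_0$. Whatever was chosen outside $K_S$, Lemma 8 gives
$$\big|p^n(c_x=1)-P_x(p)\,p^n(c_x\ne\bot)\big|\le t(n,0)+\sum_{1\le k<k_0}t(n,k)b_k+\varepsilon\,p^n(c_x\ne\bot).$$
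It also gives $p^n(c_x\ne\bot)\ge t(n,k_0)b_{k_0}$, which is eventually positive. The first two terms on the right above are $o(t(n,k_0))$. Dividing, and letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $\Pr_p(c_x)=P_x(p)$.

Finally, reassign finitely many words to make every $L_h$ nonempty. This changes no limit. ∎

## 4 Embedding of cea's

### 4.1 Three-valued embeddings

Given $\mathfrak A$ and $\mathbf T$, let $H$ be the set of homomorphisms $\mathfrak A\to\mathbf T$. Each $x\in\mathfrak A$ acts as the function $h\mapsto h(x)$ on $H$. If $\mathfrak A$ is finitely generated, $H$ is finite. If moreover $H$ separates the elements of $\mathfrak A$, then $\mathfrak A$ is finite too.

**Theorem 10.** *Let $\mathfrak A$ be a cea.*

1. *$\mathfrak A$ has an embedding into $\mathcal C$ iff every $P_x$ is spectral on each face of its domain and equals 0 or 1 at each vertex of its domain.*
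2. *Let $\mathfrak A$ be finitely generated, and let $\mathbf T$ be a system of truth tables. Then $\mathfrak A$ has a $\mathbf T$-embedding iff $H$ separates its elements and (S), (V), (C) hold for $X=\mathfrak A$.*

*Proof.* 1. Necessity follows from Lemma 6. For sufficiency, treat each $P_x$ separately. Apply Proposition 9 to the set $\{0,1\}$ and its identity function, with probability function $P_x$. Condition (C) holds with $m(1)=P_x(p)$. We obtain a conditional with the right probabilities.

Changing this conditional on finitely many words gives infinitely many others with the same probabilities. Since $\mathfrak A$ is countable, the images can be chosen distinct, one after another.

2. Let $\iota$ be a $\mathbf T$-embedding. Every word $w$ gives a homomorphism $h_w(x)=(\iota x)(w)$. These homomorphisms separate the elements, so $\mathfrak A$ is finite. Lemma 6 gives (S). It also shows that $h_{\omega^n}$ is eventually constant, which gives (V).

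For (C), let $m_n$ be the distribution of $h_w$ under $p^n$, conditioned on $\bigcup_{x\in Y}D_x$. This is possible for large $n$, because $Y\subseteq X_p$. For $x\in Y$ we have $m_n(E_x)/m_n(D_x)\to P_x(p)$, and hence
$$m_n(E_x)-P_x(p)\,m_n(D_x)\to0.$$
Any accumulation point of $(m_n)$ satisfies (C).

Conversely, assume the conditions and put $\iota x=c_x$, as in Proposition 9. For each word $w$, the map $x\mapsto c_x(w)$ is either some $h\in H$ or the constant $\bot$. Both are homomorphisms, so $\iota$ is a homomorphism. It is injective because $H$ separates the elements and every $L_h$ is nonempty. ∎

**Corollary 11.** *Let $\mathbf T$ be classical on $\{0,1\}$, as are the tables for $\land,\lor,\sim$ of SAC and GNW. A finite Boolean cea has a $\mathbf T$-embedding iff its probability functions are spectral on each face and equal 0 or 1 at each vertex.*

*Proof.* The atoms give two-valued homomorphisms, which separate the elements. Their probabilities give a solution of (C). At a vertex one atom has probability 1, which gives (V). ∎

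### 4.2 Two-valued embeddings

To embed an infinite Boolean algebra we must split languages repeatedly. We work with languages whose value is eventually decided, so that a new experiment can start afterwards.

Let $L$ be definable. Call $u\in S^+$ *$S$-decided* if $uS^*$ is contained in $L$ or disjoint from $L$. Call $L$ *settling* if, for every nonempty $S$, each word in $S^+$ has an $S$-decided extension in $S^+$. Extensions of $S$-decided words by letters of $S$ remain $S$-decided, so the settling languages form a Boolean algebra. It contains every $K_S$ and every $\mathrm{first}(a|b)$.

Whether $u\in S^+$ is $S$-decided depends only on the state it reaches in a counter-free machine for $L$. By (F1), the $S$-decided words are defined by some formula $\delta_S$.

If $L$ is settling, finiteness of the machine bounds the lengths of the required extensions. Thus, for $p\in\Delta_S$, a random sequence almost surely has an $S$-decided prefix. By bounded convergence, $\Pr_p(L)$ is the probability that the shortest such prefix lies in $L$.

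**Lemma 12.** *Let $L$ be settling, and let $f,f'$ be subtraction-free with $f(p)+f'(p)=\Pr_p(L)$ for all $p$. There is a settling $L'\subseteq L$ with $\Pr_p(L')=f(p)$ for all $p$.*

*Proof.* We define $L'\cap K_S$ for each $S$. If $f=0$ on $\Delta_S$, it is empty. If $S$ is a singleton and $f=1$ there, it is $L\cap K_S$.

In the remaining case $|S|\ge2$, and on $\Delta_S$ we can write
$$\frac f{f+f'}=\frac{\pi_1+\dots+\pi_s}{\pi_1+\dots+\pi_r},\qquad 1\le s\le r,$$
with monomials of equal degree. Take the codewords of Lemma 5. Put $w\in L\cap K_S$ into $L'$ iff it has an $S$-decided prefix, and the first codeword after the shortest such prefix exists and is among $z_1,\dots,z_s$. With $\gamma_i'=\gamma_i\land\bullet^\ell\delta_S$, this condition is
$$\blacklozenge\Big(\bigvee_{i\le s}\gamma_i'\land\lnot\bullet\blacklozenge\bigvee_{i\le r}\gamma_i'\Big).$$
So $L'$ is definable.

Any word in $S^+$ can be extended to a word in $K_S$ that is $S$-decided for $L$. In the last case, append a codeword as well. The result is $S$-decided for $L'$, so $L'$ is settling.

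Let $p\in\Delta_S$. Almost surely all long prefixes lie in $K_S$, so the probability is correct in the first two cases. In the last case, the letters after the shortest $S$-decided prefix are independent of that prefix and have the product distribution. A codeword almost surely occurs among them. By (1), the first one is $z_i$ with probability proportional to $\pi_i$. Hence
$$\Pr\nolimits_p(L')=\Pr\nolimits_p(L)\,\frac{f(p)}{f(p)+f'(p)}=f(p).\qquad∎$$

**Lemma 13.** *Let $\mathfrak B$ be a countable Boolean algebra, and let $Q_x$, $x\in\mathfrak B$, be subtraction-free functions, finitely additive in $x$. Let $U$ be settling. Suppose $\theta$ is a homomorphism from a finite subalgebra of $\mathfrak B$ into the algebra of settling subsets of $U$, with $\Pr_p(\theta x)=Q_x(p)$ for all $p$. Then $\theta$ extends to $\mathfrak B$ with the same properties.*

*Proof.* Adjoin the elements of $\mathfrak B$ one at a time. Adjoining $x$ splits some atoms $y$ of the current finite subalgebra into two nonzero parts, $y\land x$ and $y\land{\sim}x$. Split $\theta y$ accordingly, using Lemma 12 with $f=Q_{y\land x}$ and $f'=Q_{y\land\sim x}$. This defines $\theta$ on the larger subalgebra. Take the union of these extensions. ∎

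**Theorem 14.** *A Boolean cea has a two-valued embedding iff all its probability functions are subtraction-free. In that case the embedding can be chosen to send each $(a|\Omega)$ to $a\Omega^*$, as $\tau$ does.*

*Proof.* Necessity is Lemma 6. For sufficiency, Lemma 13 extends $(a|\Omega)\mapsto a\Omega^*$ to a probability-preserving homomorphism $\theta$. We make it injective by changing it on a null language.

Let $N$ be the definable language of words without three equal consecutive letters. Then $\Pr_p(N)=0$ for every $p$. Fix $\alpha\in\Omega$, and let $Z_i$, $i\ge1$, be the definable language of words having $\alpha$ at position $2i+1$.

On each $N_\omega=N\cap\omega\Omega^*$, the $Z_i$ form an independent family. Indeed, we may prescribe the odd positions freely and fill each even position with a letter different from its predecessor. So their traces on $N_\omega$ generate a countably infinite free Boolean algebra. Every nontrivial countable Boolean algebra embeds into such an algebra [Kop].

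Let $\eta_\omega$ embed the relative algebra below $(\{\omega\}|\Omega)$ into it, and put
$$\iota x=(\theta x\setminus N)\cup\bigcup_{\omega\in\Omega}\eta_\omega\big(x\land(\{\omega\}|\Omega)\big).$$
This is an injective homomorphism into the definable languages. It has the same probabilities as $\theta$, and it sends $(a|\Omega)$ to $a\Omega^*$. ∎

### 4.3 Examples

**The known cea's.** SAC and GNW are algebras of functions $\Omega\to\mathbf 3$. Evaluations at the points of $\Omega$ separate the elements and give (V). Conditioning $p$ on the set where some $x\in Y$ is defined gives (C), and the probabilities are rational. Thus Theorem 10 applies.

Membership of a sequence in an element of PS depends only on the list $\omega_1,\dots,\omega_k$ of its letters in order of first occurrence. This list has probability
$$\prod_{i=1}^k\frac{p_{\omega_i}}{p_{\omega_i}+\dots+p_{\omega_k}}\tag{3}$$
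on the face $\Delta_{\{\omega_1,\dots,\omega_k\}}$, and probability 0 on the other faces. Thus Theorem 14 applies.

**A Boolean cea that needs the third truth value.** Let $\Omega=\{1,\dots,n\}$ with $n\ge5$. A *selection* $s$ chooses $s(b)\in b$ for every nonempty event $b$, with $s(b)=s(\Omega)$ whenever $s(\Omega)\in b$. Let $\mathfrak A$ be the power set of the set of selections. Put $(a|b)=\{s:s(b)\in a\}$ and $(a|\varnothing)=\varnothing$.

Draw $\omega$ according to $p$ and, independently, a uniform $\xi\in(0,1)$. If $\omega\in b$, let $s(b)=\omega$. Otherwise let $s(b)$ be the $\xi$-quantile of $p(\cdot|b)$, or the least element of $b$ when $p(b)=0$. This defines a Boolean cea with $P_{(a|b)}(p)=p(a|b)$ whenever $p(b)>0$.

On each face, the probability of a selection is a coordinate of $p$ times the length of an intersection of intervals whose endpoints are rational functions of $p$. It is therefore spectral. At a vertex the selection is deterministic. By Corollary 11, the cea embeds with the connectives of SAC or GNW.

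Now take $b=\{1,2\}$ and $d=\{3,4\}$, and put $u=p_1/p(b)$ and $v=p_3/p(d)$. On $\Delta_\Omega$,
$$P_{(\{1\}|b)\land(\{3\}|d)}=p_1v+p_3u+\big(1-p(b)-p(d)\big)\min(u,v).$$
This function is not rational, so by Theorem 14 there is no two-valued embedding.

**A cea with no embedding.** If each $b$ uses its own independent $\xi_b$, then $\min(u,v)$ is replaced by $uv$. Mix the two distributions on selections with weights $1/\pi$ and $1-1/\pi$. The result is again a Boolean cea with the correct probabilities of simple conditionals. At the uniform $p$, the conjunction above has transcendental probability, so Theorem 10 excludes any embedding.

## 5 Re-conditioning in the product space cea

The embedding $\tau$ is defined on Boolean combinations of simple conditionals. We now extend it to expressions with conditionals on both sides of the bar. The idea of placing a scaled copy of the antecedent inside its complement is van Fraassen's [vF]. Lemma 13 lets us carry it out within TL, for all distributions at once.

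**Theorem 15.** *There is a Boolean cea $\mathfrak B$ containing PS, a two-valued embedding of $\mathfrak B$ extending $\tau$, and a total binary operation $(\cdot|\cdot)$ on $\mathfrak B$, such that:*

1. *$((a|\Omega)\,|\,(b|\Omega))$ is the element $(a|b)$ of PS, for all $a,b\in\Sigma$.*
2. *For each $y$, the map $x\mapsto(x|y)$ is a Boolean homomorphism into the relative algebra below $(y|y)$.*
3. *$(x|y)=(x\land y\,|\,y)$ and $y\land(x|y)=x\land y$.*
4. *For all $x,y$ and all $p\in\Delta$, $P_{(x|y)}(p)=P_{x\land y}(p)/P_y(p)$ if $P_y(p)>0$, and $P_{(x|y)}(p)=0$ otherwise.*

*Proof.* Let $\mathfrak B$ be the algebra of settling languages, modulo those having probability 0 for every $p$. It is countable, and its probability functions are subtraction-free by Lemma 6. Only its zero element has an identically zero probability function.

By (3), every nonzero element of PS has positive probability for some $p$. Thus $\tau$ identifies PS with a finite subalgebra of $\mathfrak B$. Lemma 13 extends $\tau$ to a probability-preserving homomorphism from $\mathfrak B$ into the settling languages. Its kernel is zero, so it is a two-valued embedding.

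Fix $y\in\mathfrak B$. On each face, $P_y$ is either zero or everywhere positive. Let $e_y$ be the class of the union of the $K_S$ over the faces on which it is positive. Then $P_{e_y}$ is the indicator of $\{P_y>0\}$, and so $y\le e_y$. Put
$$Q_x=\frac{P_{x\land y}\,P_{\sim y}}{P_y}$$
on these faces, and $Q_x=0$ on the others. The functions $Q_x$ are additive in $x$, vanish at the vertices, and are subtraction-free. Moreover $Q_1=P_{e_y\land\sim y}$.

Apply Lemma 13, with $U$ a representative of $e_y\land{\sim}y$, starting from the subalgebra $\{0,1\}$. Passing to classes, we obtain a homomorphism $\theta_y$ from $\mathfrak B$ into the relative algebra below $e_y\land{\sim}y$, with $P_{\theta_yx}=Q_x$.

When $y=(b|\Omega)$, we start instead from the homomorphism
$$(a|\Omega)\mapsto\mathrm{first}(a|b)\setminus b\Omega^*.$$
Its top value represents $e_y\land{\sim}y$. Its probabilities are $(1-p(b))\,p(a|b)$ when $p(b)>0$, and 0 otherwise, as required.

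Now define
$$(x|y)=(x\land y)\lor\theta_yx.$$
The special choice for $y=(b|\Omega)$ gives 1. Since $Q_{\sim y}=0$, we have $\theta_y({\sim}y)=0$. Hence $\theta_yx=\theta_y(x\land y)$ and $(y|y)=e_y$. The two terms of $(x|y)$ are homomorphisms in $x$ into the disjoint parts $y$ and $e_y\land{\sim}y$ of $e_y$. This gives 2 and 3. Finally, where $P_y>0$,
$$P_{(x|y)}=P_{x\land y}\Big(1+\frac{P_{\sim y}}{P_y}\Big)=\frac{P_{x\land y}}{P_y},$$
and elsewhere both terms have probability 0. ∎

Every nested conditional expression is thus represented by one counter-free Moore machine, valid for all distributions. The operation depends on the choices made in Lemma 13. We do not claim that it is unique, or that a single temporal formula defines it from its arguments.

## 6 Summary

For the cea's of Definition 1, over a finite sample space, we have proved the following.

- A cea embeds into (TL|TL) iff its probabilities are spectral on each face of their domain and classical at its vertices.
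- A finitely generated cea embeds with prescribed $\bot$-preserving truth tables iff its three-valued valuations separate its elements, and its probabilities are spectral, coherent, and given at each vertex by one valuation.
- A Boolean cea has a two-valued embedding iff its probabilities are subtraction-free.
- The embedding of PS extends to an algebra closed under re-conditioning, in which Bayes' formula holds for every distribution giving the antecedent positive probability.
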